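# Spectral Radius of Product Families: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a compact product family of linear operators that preserve a closed convex solid pointed cone in a finite-dimensional space. Nesterov and Protasov proved that its maximal and minimal spectral radii equal, respectively, its joint and lower spectral radii, and also its upper and lower Collatz–Wielandt bounds. We give a short proof of this theorem in full generality. Both halves follow from one minimization problem on a compact base of the cone. The proof uses no eigenvectors, no fixed point theorem, and no approximation by positive operators.

**Keywords:** invariant cone, product family, joint spectral radius, lower spectral radius, Collatz–Wielandt formula

**AMS 2020 subject classification:** 15B48, 15A42, 47H07.

## 1 Introduction

This note concerns the largest and the smallest spectral radius in a compact family of finite-dimensional linear operators with a common invariant cone. For *product families*, Nesterov and Protasov [7, Theorem 4] showed that these two values are the extreme growth rates of long products of the operators, and that both can be described by conic inequalities. The model case is a set of nonnegative matrices whose rows are chosen independently. Its joint spectral radius had been found by Blondel and Nesterov [5], and finite sets of this kind were studied earlier in dynamic programming (see [4, 10]). Our purpose is to simplify the proof of the general theorem. In Section 2 we define the characteristics involved and check the standard inequalities between them. The theorem is proved in Section 3. In Section 4 the same argument gives the minimax theorem of Asarin et al. [3].

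We know of two earlier approaches. The proof in [7] starts with positive operators. It takes a Krein–Rutman eigenvector of an optimal operator and shows that improving one row at this vector would strictly improve the spectral radius. This step fails without positivity, so a second stage perturbs the family and establishes the convergence of each characteristic. Kozyakin's proof for nonnegative matrices [6], based on his hourglass alternative, has the same two stages.

The other approach replaces the family by its Bellman map [4] and applies nonlinear Perron–Frobenius theory. It is developed by Akian, Gaubert and Nussbaum [2, Section 8] and used for matrices with independent rows in [1]. There the work is done by the nonlinear Collatz–Wielandt theorem ([9, Theorem 3.1], [2, Theorem 1.1]).

We borrow the Bellman maps from the second approach, but need none of their spectral theory. It is replaced by Lemma 1 below, which has a direct proof of a few lines. This lemma serves for both the maximum and the minimum, and it applies to degenerate families as they stand. Apart from elementary facts on cones and norms, we use only compactness and Gelfand's formula $\rho(A)=\lim_{k\to\infty}\|A^k\|^{1/k}$ for the spectral radius.

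Our notation follows [7]. Let $E\neq\{0\}$ be a finite-dimensional real space with dual space $E^*$, and let $K\subset E$ be a closed convex solid pointed cone. We write $x\le y$ if $y-x\in K$, and put

$$K^*=\{s\in E^*:\ \langle s,x\rangle\ge 0\ \ \forall x\in K\}.$$

Fix $e\in\operatorname{int}K$ and $e_*\in\operatorname{int}K^*$. The functional $e_*$ is strictly positive on $K\setminus\{0\}$, and the base

$$\Delta=\{x\in K:\ \langle e_*,x\rangle=1\}$$

is nonempty and compact. A map $T:K\to K$ is *monotone* if $x\le y$ implies $T(x)\le T(y)$, and *homogeneous* if $T(cx)=cT(x)$ for all $c>0$.

**Lemma 1** *Let $T:K\to K$ be continuous, monotone and homogeneous, and let $\lambda>0$. If no $x\in\Delta$ satisfies $\lambda x\le T(x)$, then some $x\in\operatorname{int}K$ satisfies $T(x)\le\lambda x$.*

**Proof:**
Consider the problem

$$\min_{x\in\Delta,\ t\ge0}\ \{\,t:\ \lambda x\le T(x)+te\,\}. \tag{1.1}$$

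It is feasible because $e\in\operatorname{int}K$. Since its feasible set is closed and $\Delta$ is compact, it has an optimal solution $(x,t)$. By the hypothesis, $t>0$.

Define $y\in K$ by $\lambda y=T(x)+te$. Then $x\le y$, so monotonicity gives $\lambda y\le T(y)+te$. If $y\ne x$, then $c=\langle e_*,y\rangle>1$. Dividing the last inequality by $c$, we see that the pair $(y/c,\,t/c)$ is feasible, contrary to the minimality of $t$. Hence $y=x$, that is,

$$\lambda x=T(x)+te. \tag{1.2}$$

Therefore $T(x)\le\lambda x$. Also $x\in\operatorname{int}K$, since $T(x)\in K$ and $te\in\operatorname{int}K$. □

The statement of this lemma is known. It follows from [2, Theorem 1.1], and on the orthant it can be derived from the Knaster–Kuratowski–Mazurkiewicz theorem [11, Section 2]. Equation (1.2) is familiar from nonlinear Leontief models (cf. [8]). The idea of improving an extremal vector by applying the map comes from Wielandt's proof of the Perron–Frobenius theorem [13], and the monotonicity step is the one used by Tarski [12]. Wielandt varies $\lambda$ and needs irreducibility to make the improvement strict. In (1.1) we fix $\lambda$ and vary $t$, so the normalization alone gives a strict improvement.

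## 2 Bounds for the optimal spectral radius

Let $\mathcal M$ be a nonempty compact family of linear operators $A:E\to E$ with $AK\subseteq K$. Such operators preserve the order. We are interested in the values

$$\rho^*(\mathcal M)=\max_{A\in\mathcal M}\rho(A),\qquad \rho_*(\mathcal M)=\min_{A\in\mathcal M}\rho(A).$$

Let $\mathcal M^k$ be the set of all products of $k$ operators from $\mathcal M$. The *joint* and the *lower spectral radius* are

$$\sigma^*(\mathcal M)=\lim_{k\to\infty}\max_{P\in\mathcal M^k}\|P\|^{1/k},\qquad \sigma_*(\mathcal M)=\lim_{k\to\infty}\min_{P\in\mathcal M^k}\|P\|^{1/k}.$$

They do not depend on the norm, and they are the same for the adjoint family used in [7]. Finally, the *Collatz–Wielandt bounds*, called convex relaxations in [7], are

$$\begin{aligned}
\lambda^*(\mathcal M)&=\inf\{\lambda\ge0:\ \exists\,x\in\operatorname{int}K\ \ \forall A\in\mathcal M,\ \ Ax\le\lambda x\},\\
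\lambda_*(\mathcal M)&=\sup\{\lambda\ge0:\ \exists\,x\in\Delta\ \ \forall A\in\mathcal M,\ \ \lambda x\le Ax\}.
\end{aligned} \tag{2.1}$$

The condition $x\in\Delta$ serves only to exclude $x=0$, which is implicit in [7]. The following inequalities are standard (see [7, Section 2]). We prove them to keep the argument self-contained.

**Lemma 2** *Every such family satisfies*

$$0\le\lambda_*(\mathcal M)\le\sigma_*(\mathcal M)\le\rho_*(\mathcal M)\le\rho^*(\mathcal M)\le\sigma^*(\mathcal M)\le\lambda^*(\mathcal M). \tag{2.2}$$

**Proof:**
The first inequality holds because $AK\subseteq K$. Since $A^k\in\mathcal M^k$ for $A\in\mathcal M$, Gelfand's formula gives $\sigma_*(\mathcal M)\le\rho(A)\le\sigma^*(\mathcal M)$.

Let $\lambda\ge0$ and $x\in\Delta$ satisfy $\lambda x\le Ax$ for all $A\in\mathcal M$. Then $\lambda^kx\le Px$ for all $P\in\mathcal M^k$, so $\lambda^k\le\langle e_*,Px\rangle\le\|e_*\|\,\|P\|\,\|x\|$. Hence $\lambda\le\sigma_*(\mathcal M)$.

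Let $\lambda\ge0$ and $x\in\operatorname{int}K$ satisfy $Ax\le\lambda x$ for all $A\in\mathcal M$. Take the norm whose unit ball is $\{z:\,-x\le z\le x\}$. For $z$ in this ball we have $-\lambda x\le Az\le\lambda x$. Thus $\|A\|\le\lambda$ for all $A\in\mathcal M$, and $\sigma^*(\mathcal M)\le\lambda$. □

For a single operator $A$ with $AK\subseteq K$, and for $\lambda\ge0$, Lemma 2 gives

$$x\in\Delta,\quad \lambda x\le Ax\quad\Longrightarrow\quad\lambda\le\rho(A), \tag{2.3}$$

$$x\in\operatorname{int}K,\quad Ax\le\lambda x\quad\Longrightarrow\quad\rho(A)\le\lambda. \tag{2.4}$$

## 3 Product families

Fix vectors $B_1,\dots,B_N\in K$ and nonempty compact sets $\mathcal F_1,\dots,\mathcal F_N\subset K^*$. The corresponding *product family* $\mathcal M$ (see [7, (3.3)]) consists of all operators

$$Ax=\sum_{j=1}^N\langle F_j,x\rangle\,B_j,\qquad F_j\in\mathcal F_j,\quad j=1,\dots,N. \tag{3.1}$$

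This family is compact and leaves $K$ invariant. The sets $\mathcal F_j$ need not be convex, and all the data may lie on the boundaries of the cones.

**Example 1** *Let $K=R^n_+$, and let $B_1,\dots,B_n$ be the coordinate vectors. Then $\mathcal M$ is the set of nonnegative matrices whose $j$th row belongs to $\mathcal F_j$ for each $j$.*

Define the Bellman maps of the family by

$$T_{\max}(x)=\sum_{j=1}^N\Big(\max_{f\in\mathcal F_j}\langle f,x\rangle\Big)B_j,\qquad T_{\min}(x)=\sum_{j=1}^N\Big(\min_{f\in\mathcal F_j}\langle f,x\rangle\Big)B_j.$$

Since $\mathcal F_j$ is a compact subset of $K^*$, each coefficient is a nonnegative, continuous, monotone and homogeneous function of $x\in K$. Since $B_j\in K$, both maps send $K$ into $K$ and are continuous, monotone and homogeneous. Comparing coefficients, we get

$$T_{\min}(x)\le Ax\le T_{\max}(x),\qquad x\in K,\ A\in\mathcal M. \tag{3.2}$$

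Moreover, *for each $x\in K$, each of the two bounds in (3.2) is attained by some $A\in\mathcal M$*, because the functionals $F_j$ in (3.1) are chosen independently.

**Theorem 1** (Nesterov and Protasov [7, Theorem 4]) *Every product family (3.1) satisfies*

$$\lambda^*(\mathcal M)=\sigma^*(\mathcal M)=\rho^*(\mathcal M),\qquad \lambda_*(\mathcal M)=\sigma_*(\mathcal M)=\rho_*(\mathcal M). \tag{3.3}$$

**Proof:**
By (2.2), it suffices to show that $\lambda^*(\mathcal M)\le\rho^*(\mathcal M)$ and $\rho_*(\mathcal M)\le\lambda_*(\mathcal M)$.

Take any $\lambda>\rho^*(\mathcal M)$. No $x\in\Delta$ satisfies $\lambda x\le T_{\max}(x)$: otherwise an operator $A\in\mathcal M$ with $Ax=T_{\max}(x)$ would have $\rho(A)\ge\lambda$ by (2.3). By Lemma 1, there is $x\in\operatorname{int}K$ such that

$$Ax\le T_{\max}(x)\le\lambda x\qquad\text{for all }A\in\mathcal M.$$

Hence $\lambda^*(\mathcal M)\le\lambda$, which proves the first inequality.

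Take any $\lambda>\lambda_*(\mathcal M)$. No $x\in\Delta$ satisfies $\lambda x\le T_{\min}(x)$: otherwise (3.2) would give $\lambda x\le Ax$ for all $A\in\mathcal M$, contrary to (2.1). By Lemma 1, there is $x\in\operatorname{int}K$ such that

$$Ax=T_{\min}(x)\le\lambda x\qquad\text{for some }A\in\mathcal M.$$

Hence $\rho_*(\mathcal M)\le\rho(A)\le\lambda$ by (2.4), which proves the second inequality. □

The known invariance under convexification (see [7, Corollary 1] and [6]) follows at once.

**Corollary 1** *The six values in (3.3) are the same for a product family $\mathcal M$ and for its convex hull $\bar{\mathcal M}$.*

**Proof:**
The constraints in (2.1) are convex in $A$, so $\lambda^*$ and $\lambda_*$ are the same for both families. By (2.2) and (3.3),

$$\rho^*(\mathcal M)\le\rho^*(\bar{\mathcal M})\le\sigma^*(\bar{\mathcal M})\le\lambda^*(\bar{\mathcal M})=\lambda^*(\mathcal M)=\rho^*(\mathcal M).$$

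The lower characteristics satisfy this chain with the inequalities reversed. □

For $T=T_{\min}$, problem (1.1) is convex. Up to the restriction $t\ge0$, it is the problem that Nesterov and Protasov use to compute $\lambda_*(\mathcal M)$ [7, (2.12)]. The proof above shows that its optimal solution $(x,t)$ is a certificate in either outcome. If $t=0$, then every $A\in\mathcal M$ has $\rho(A)\ge\lambda$. If $t>0$, then minimizing each $\langle F_j,x\rangle$ over $\mathcal F_j$ produces an operator $A\in\mathcal M$ with $\rho(A)\le\lambda$.

## 4 Extension to pairs of product families

Lemma 1 does not require convexity or concavity of $T$, so it also applies to compositions of Bellman maps. Let $K_1$ be a closed convex solid pointed cone in a second finite-dimensional space. Formula (3.1) with $\mathcal F_j\subset K^*$ and $B_j\in K_1$ defines a product family *from $K$ to $K_1$*. Its Bellman maps send $K$ into $K_1$ and have all the properties listed in Section 3, for the same reasons. For nonnegative matrices with independent rows, the next statement is due to Asarin et al. [3, Theorem 8].

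**Theorem 2** *Let $\mathcal N$ be a product family from $K$ to $K_1$, and let $\mathcal M$ be a product family from $K_1$ to $K$. Then*

$$\min_{A\in\mathcal M}\max_{C\in\mathcal N}\rho(AC)=\max_{C\in\mathcal N}\min_{A\in\mathcal M}\rho(AC). \tag{4.1}$$

**Proof:**
The inequality $\ge$ always holds. Let $\lambda$ exceed the right-hand side of (4.1). The map $T=T^{\mathcal M}_{\min}\circ T^{\mathcal N}_{\max}:K\to K$ is continuous, monotone and homogeneous.

Suppose that $\lambda x\le T(x)$ for some $x\in\Delta$, and choose $C\in\mathcal N$ with $Cx=T^{\mathcal N}_{\max}(x)$. Then $\lambda x\le ACx$ for all $A\in\mathcal M$. By (2.3), $\min_A\rho(AC)\ge\lambda$, contrary to the choice of $\lambda$.

Thus Lemma 1 gives $x\in\operatorname{int}K$ with $T(x)\le\lambda x$. Choose $A\in\mathcal M$ with $A\,T^{\mathcal N}_{\max}(x)=T(x)$. Then $ACx\le T(x)\le\lambda x$ for all $C\in\mathcal N$. By (2.4), the left-hand side of (4.1) is at most $\lambda$. □
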